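# Feasible Periods of Periodic Safety under Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic safety asks a system to stay in a safe set and to be in a target set at every multiple of a period $T$. We determine the ratios $R$ for which feasibility of this objective with period $T$ implies feasibility with period $RT$. For linear systems of order $n\ge2$ with box or ellipsoidal input constraints and compact convex targets, these ratios are the positive integers and the real numbers $R\ge\lfloor n/2\rfloor$, provided that $T$ satisfies explicit bounds set by the oscillatory modes and the margin of the safe set. Every other ratio can fail, already with one input. Thus, from order four on, slowing down a planner can make its objective infeasible. We prove the same law for nonlinear single-input triangular systems of even order, with point targets and short $T$. For integrator chains with any compact convex input set, we construct the input for the new period by replaying the values of the old one. In an example, multiplying the period by $\sqrt2$ requires 14% more control authority.

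## I. Introduction

Many tasks require a system to pass through a set of states on schedule, as when a robot meets a conveyor at a prescribed speed. Garg, Cosner, Rosolia, Ames and Panagou [1] formalized such requirements as *periodic safety*. They enforce it with a multi-rate controller, in the spirit of [2], whose planner runs once per period $T$. The period is left to the user, and simulation is suggested as a guide for choosing it. This raises a basic question: if the objective can be met with one period, with which other periods can it be met? Integer multiples always work. One might expect every longer period to work as well, but a moving system cannot simply wait for the next sample.

Work on periodic and multi-step invariance [3], [4] considers returns after a whole number of steps. Recent barrier methods give conditions for reaching a set by a deadline under input constraints [5], [6]. The closest results come from trajectory generation, where the feasible durations between two states can have *blocked intervals* [7]. Up to two such intervals occur for jerk-limited motion [8]. For integrator chains of higher order, reachable sets and time-optimal inputs are studied in [9], [10]. To our knowledge, no earlier result locates the blocked periods of a recurrent task.

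In this work, we show that the answer is the set
$$\mathcal G_k=\{1,2,\dots,k-1\}\cup[k,\infty),\qquad k=\lfloor n/2\rfloor ,$$
where $n\ge2$ is the order of the system. The contribution has three parts. In each, $T$ is assumed short relative to the margin of the safe set.

1. For linear systems with compact convex targets, all ratios in $\mathcal G_k$ preserve feasibility. For integrator chains the proof is constructive and allows any compact convex input set (Theorem 1). For other linear systems, the input set must be a zonoid, such as a box or an ellipsoid, and $T$ must satisfy a sampling bound that is void for real spectra (Theorem 2).
2. The same holds for point targets in nonlinear single-input triangular systems of even order, when $T$ is short relative to the Lipschitz constant (Theorem 3).
3. The set $\mathcal G_k$ is exact. In the controllable single-input cases above, a state that returns to itself under a bang-bang input with one switching admits no other ratio (Theorem 4).

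No reserve of control authority is assumed. The main idea is to compare two return maneuvers executed in the two possible orders.

Sets of the same shape describe the entrywise powers that preserve positive semidefiniteness [11], although we do not use that result. Our switching counts use Pólya's factorization [12] and the standard argument behind the maximum principle [13]. Lemma 6(ii) is a nonlinear form of the principal representations in Markov's moment problem [14]. The equations in Section III are of the type satisfied by zeros of Hahn-type polynomials, and solving them by convex minimization is an idea that goes back to Stieltjes; see [15].

*Notation:* $\mathbb N$ denotes the positive integers, $\ominus$ the Pontryagin difference, and $|E|$ the Lebesgue measure of $E$. The input $u\star v$ is $u$ followed by $v$. A function has at least $N$ *sign changes* if it takes alternating strict signs on $N+1$ successive sets of positive measure. We write $\Delta_\tau\phi(t)=\phi(t+\tau)-\phi(t)$ and note that
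$$\int_0^R\Delta_1\phi\,dt=\int_R^{R+1}\phi\,dt-\int_0^1\phi\,dt=\int_0^1\Delta_R\phi\,dt. \tag{1}$$

## II. Problem Formulation

We first state the objective and then reduce it to a question about closed trajectories.

**System Model:** Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{2}$$
where $f,g$ are smooth and $\mathcal U$ is compact and convex. Measurable inputs with values in $\mathcal U$ are called admissible. A special case is the linear model
$$\dot x=Ax+Bu, \tag{3}$$
for which $\omega$ denotes the largest absolute imaginary part of an eigenvalue of $A$.

As in [1], we are given a safe set $\mathcal X$ and a target $\mathcal S\subset\mathcal X\ominus\mathcal D$, where $\mathcal D$ is the closed ball of radius $d>0$ about the origin. The objective is
$$x(t)\in\mathcal X\quad(t\ge0),\qquad x(iT)\in\mathcal S\quad(i=0,1,2,\dots). \tag{4}$$

**Definition 1 (Feasible period).** A period $T>0$ is *feasible* for $\mathcal S$ if some admissible trajectory satisfies (4).

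If $T$ is infeasible, no controller can make a nonempty subset of $\mathcal S$ periodically safe. If $\mathcal S$ contains a controlled equilibrium, every period is feasible. The targets of interest are therefore those that must be crossed in motion.

**Definition 2 (Loop).** A *loop* of length $\tau>0$ at $x$ is an admissible input on $[0,\tau]$ that steers $x$ to itself. The set of lengths of loops at $x$ is denoted by $\mathcal T(x)$.

The set $\mathcal T(x)$ is closed under addition. We will use the standard fact that admissible trajectories of bounded length in a compact set have a subsequence converging to an admissible trajectory [13].

Throughout, $k\in\mathbb N$. Loops ignore the safe set, which enters through the following assumption.

**Assumption 1.** The set $\mathcal X$ is compact and convex, and $(k+1)TV<2d$, where $V=\max_{\mathcal X\times\mathcal U}\|f(x)+g(x)u\|$.

**Lemma 1.**

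(i) *Let Assumption 1 hold and $x\in\mathcal X\ominus\mathcal D$. Every loop at $x$ of length at most $(k+1)T$ keeps the state in $\mathcal X$. If $T\mathcal G_k\subset\mathcal T(x)$, then every period in $T\mathcal G_k$ is feasible for $\{x\}$.*

(ii) *For system (3), if $T$ is feasible for a compact convex target $\mathcal S$, then $T\in\mathcal T(x)$ for some $x\in\mathcal S$.*

*Proof.* (i) Reaching distance $d$ from $x$ takes time at least $d/V$, and so does returning. Hence such a loop keeps the state within distance $d$ of $x$. Every element of $\mathcal G_k$ is a sum of elements of $\mathcal G_k\cap(0,k+1]$. Concatenate the corresponding loops and repeat the result periodically.

(ii) Let $(x(\cdot),u(\cdot))$ satisfy (4). The admissible input $\frac1N\sum_{i=0}^{N-1}u(iT+\cdot)$ steers the state $x_N=\frac1N\sum_{i=0}^{N-1}x(iT)\in\mathcal S$ to $x_N+(x(NT)-x(0))/N$ in time $T$. Let $N\to\infty$ along a subsequence. ∎

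The problem is thus to decide when $T\in\mathcal T(x)$ implies $RT\in\mathcal T(x)$. In the remaining proofs, we rescale time so that $T=1$.

## III. Input Design for a New Period

In this section, we first express the change of period for (3) as a moment condition. We then solve this condition explicitly for integrator chains.

### A. Moment condition

Let $\Phi(t)=\int_0^te^{-Ar}dr$.

**Lemma 2.** *Let $\omega<2\pi$, and let $u$ be a loop of (3) of length $1$ at $x$. An admissible input $v$ on $[0,R]$ is a loop at $x$ if and only if*
$$\int_0^R\Delta_1\Phi(t)\,Bv(t)\,dt=\int_0^1\Delta_R\Phi(t)\,Bu(t)\,dt. \tag{5}$$

*Proof.* An admissible input $z$ on $[0,\tau]$ is a loop at $x$ exactly when
$$\int_0^\tau e^{-At}Bz(t)\,dt=(e^{-A\tau}-I)x=-\Phi(\tau)Ax. \tag{6}$$
Since $\Delta_\tau\Phi(t)=\Phi(\tau)e^{-At}$, equation (5) reads
$$\Phi(1)\int_0^Re^{-At}Bv\,dt=-\Phi(1)\Phi(R)Ax.$$
The eigenvalues $\int_0^1e^{-\lambda r}dr$ of $\Phi(1)$ are nonzero because $\omega<2\pi$. Hence (5) is equivalent to (6) for $v$. ∎

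### B. Replay map

We look for a solution $v(t)=u(\sigma(t))$, where $\sigma:[0,R]\to[0,1]$ does not depend on $u$. Such an input automatically satisfies the input constraints. We construct the sublevel sets of $\sigma$.

Fix $R>k$ and $s\in(0,1)$. For $|r|>1$, let $\ell(r)=\ln\frac{r+1}{r-1}$. This function is odd and decreases on each of its two branches. Consider the equations
$$\ln\frac{a_j(R+s-a_j)}{(a_j+1-s)(R-a_j)}=\sum_{i\ne j}\ell(a_j-a_i),\qquad j=1,\dots,k+1, \tag{7}$$
on the open simplex
$$\Omega=\{a:\ 0<a_1,\quad a_j+1<a_{j+1}\ (j\le k),\quad a_{k+1}<R\}.$$
This simplex is nonempty precisely because $R>k$. Given a solution, set
$$p(t)=t(t-R-s),\qquad q(t)=(t-s)(t-R-1),\qquad P(t)=\prod_j(t-a_j).$$
Let $Q$ be the polynomial of degree at most $k$ with
$$p(a_j)P(a_j-1)Q(a_j)=1,\qquad j=1,\dots,k+1. \tag{8}$$

**Lemma 3.** *System (7) has a unique solution in $\Omega$, and $Q$ has one root $b_j$ in each interval $(a_j,a_{j+1})$. With $b_{k+1}=R$, the sets $\mathcal V_s=\bigcup_{j=1}^{k+1}[a_j,b_j]$ increase with $s$, and*
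$$\int_{\mathcal V_s}\Delta_1\phi\,dt=\int_0^s\Delta_R\phi\,dt \tag{9}$$
*for every polynomial $\phi$ of degree at most $2k+1$.*

*Proof.* **Existence.** The left side of (7) is strictly increasing in $s$ and in $a_j$, and runs from $-\infty$ to $+\infty$ as $a_j$ crosses $(0,R)$. The difference of the two sides is therefore the gradient of a strictly convex function on $\Omega$. This function is continuous on $\overline\Omega$, since the singularities are logarithmic. At a boundary point, its derivative toward an interior point is $-\infty$. Its minimizer thus lies in $\Omega$ and is the unique solution.

We have $p(a_j)<0$, and the numbers $P(a_j-1)$ alternate in sign. By (8), so do the numbers $Q(a_j)$. Thus $Q$ has degree $k$, with simple roots $b_j\in(a_j,a_{j+1})$.

**Moments.** We claim that
$$p(t)P(t-1)Q(t)-q(t)P(t)Q(t-1)=1\quad\text{for all }t. \tag{10}$$
Equation (7) says that $p(a_j)P(a_j-1)=-q(a_j+1)P(a_j+1)$. Together with (8), this gives (10) at the $2k+2$ distinct points $a_j$ and $a_j+1$. The two products in (10) have degree $2k+3$, the same leading coefficient, and the same sum of roots. Their difference has degree at most $2k+1$, which proves the claim.

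The two products differ only in their constant terms. By Newton's identities, their roots have equal power sums up to degree $2k+2$. For an antiderivative $\Psi$ of $\phi$, this gives
$$\Psi(0)+\Psi(R+s)+\sum_{j\le k+1}\Psi(a_j+1)+\sum_{j\le k}\Psi(b_j)=\Psi(s)+\Psi(R+1)+\sum_{j\le k+1}\Psi(a_j)+\sum_{j\le k}\Psi(b_j+1).$$
Rearranging yields (9).

**Monotonicity of $a_j$.** Let $a'$ be the solution for some $s'>s$. Choose $j$ maximizing $a_j'-a_j$, and suppose that $a_j'\ge a_j$. Passing from $(a,s)$ to $(a',s')$ strictly increases the left side of the $j$th equation (7). It does not increase the right side, because $a_j'-a_i'\ge a_j-a_i$ for all $i$. This is a contradiction, so every $a_j$ decreases with $s$.

**Monotonicity of $b_j$.** Evaluating (10) at $s$ and at $a_1$ shows that $Q(s)$ and $Q(a_1)$ have the same sign. Since $s<1<a_2$, and $b_1$ is the only root of $Q$ below $a_2$, we get $s<b_1$. Hence $q(b_j)<0$ for all $j\le k$.

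Evaluating (10) at the points $b_j$ now shows that the numbers $Q(b_j-1)$ alternate in sign. For $j<k$, the polynomial $Q$ therefore has at least $j$ roots below $b_{j+1}-1$, so $b_j+1<b_{j+1}$. Comparing (10) at $b_j$ and at $b_j+1$ gives
$$\frac{(b_j-s)(R+1-b_j)}{(b_j+1)(R+s-1-b_j)}=\exp\sum_{i\le k,\ i\ne j}\ell(b_j-b_i),\qquad j\le k. \tag{11}$$
In particular, $b_j\in(s,R+s-1)$. On this interval, the left side strictly increases with $b_j$ and strictly decreases with $s$.

For $s'>s$, choose $j\le k$ minimizing $b_j'-b_j$, and suppose that $b_j'\le b_j$. Then both numbers lie in $(s',R+s-1)$. The left side of (11) strictly decreases, while the right side does not decrease. This contradiction shows that $b_1,\dots,b_k$ increase with $s$. ∎

We define the *replay map* by
$$\sigma(t)=\inf\{s\in(0,1):t\in\mathcal V_s\},\qquad \inf\emptyset=1. \tag{12}$$
It depends only on $k$ and $R$.

**Theorem 1.** *Consider (3) with $A^{2k+1}=0$. If $u$ is a loop of length $T$ at $x$ and $R>k$, then $v(t)=u(T\sigma(t/T))$ is a loop of length $RT$ at $x$. In particular, $T\in\mathcal T(x)$ implies $T\mathcal G_k\subset\mathcal T(x)$.*

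*Proof.* Taking $\phi(t)=t$ in (9) gives $|\mathcal V_s|=Rs$. Since $\mathcal V_s\subset\{\sigma\le s\}\subset\mathcal V_{s'}$ for $s<s'$, the sets $\{\sigma\le s\}$ and $\mathcal V_s$ agree up to a null set. By (9), $\sigma$ pushes the signed measure $\Delta_1\phi\,dt$ on $[0,R]$ forward to $\Delta_R\phi\,dt$ on $[0,1]$. The entries of $\Phi$ are polynomials of degree at most $2k+1$, so $v=u\circ\sigma$ satisfies (5). Lemma 2 completes the proof. ∎

## IV. Feasibility Properties

In this section, we go beyond integrator chains. The argument is organized as follows:

- A. We bound the oscillation of single-input linear systems on short intervals (Lemma 4).
- B. We prove an inequality between finite differences (Lemma 5), which settles the linear case (Theorem 2).
- C. We compare $u\star v$ with $v\star u$ (Lemma 6) to treat nonlinear systems (Theorem 3).
- D. We use the same comparison to exclude all ratios outside $\mathcal G_k$ (Theorem 4).

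### A. Counting Switchings

Consider a single-input system $\dot e=H(t)e+b(t)w$ of order $N$ on $[0,\tau]$, with bounded measurable coefficients. Its *switching functions* are the functions $\psi^\top b$, where $\psi\ne0$ solves $\dot\psi=-H^\top\psi$.

**Lemma 4.** *Suppose that one of the following holds.*

(a) *$(H,b)$ is constant and controllable, and $\tau|\mathrm{Im}\,\lambda|<\pi$ for every eigenvalue $\lambda$ of $H$.*

(b) *$H_{ij}=0$ for $j>i+1$, $b=(0,\dots,0,\beta)^\top$, the functions $H_{i,i+1}$ and $\beta$ are continuous and positive, and $\tau\sup\|H\|<\ln2$.*

*Then every switching function has at most $N-1$ zeros. Every bounded input $w$ that steers $0$ to $0$ either vanishes a.e. or has at least $N$ sign changes.*

*Proof.* We first find an absolutely continuous linear change of coordinates in which
$$\dot\theta_i=\rho_i\theta_{i+1}\quad(i<N),\qquad \dot\theta_N=\rho_Nw, \tag{13}$$
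with continuous $\rho_i>0$.

In case (a), the system is equivalent to $\chi_H(D)y=w$, where $\chi_H$ is the characteristic polynomial and $D=d/dt$. Each irreducible quadratic factor splits on $[0,\tau]$ as
$$(D-\alpha)^2+\gamma^2=(D-\alpha-r)(D-\alpha+r),\qquad r(t)=\gamma\tan\big(\gamma(t-\tau/2)\big).$$
Thus $\chi_H(D)$ is a product of real first-order operators, and integrating factors give (13).

In case (b), the transition matrix $Y$ satisfies $\|Y-I\|<1$, so its leading principal minors are positive. Write $Y=\Lambda\Upsilon$, with $\Lambda$ lower triangular with positive diagonal and $\Upsilon$ upper triangular with unit diagonal. In the coordinates $\theta=\Lambda^{-1}e$, the system matrix is
$$\Lambda^{-1}H\Lambda-\Lambda^{-1}\dot\Lambda=\dot\Upsilon\Upsilon^{-1}.$$
The left side vanishes above the first superdiagonal, and the right side is strictly upper triangular. This gives (13), with $\rho_i=H_{i,i+1}\Lambda_{i+1,i+1}/\Lambda_{ii}$ and $\rho_N=\beta/\Lambda_{NN}$.

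A switching function of (13) is $\rho_N\psi_N$, where $\dot\psi_1=0$ and $\dot\psi_{i+1}=-\rho_i\psi_i$. If it had $N$ zeros, Rolle's theorem would give a zero of every $\psi_i$. Then $\psi_1,\psi_2,\dots$ would vanish identically in turn, which is excluded.

Finally, let $w\ne0$ steer $0$ to $0$. Every $\theta_i$ vanishes at both endpoints, and none vanishes identically. If such a function has at least $j\ge0$ sign changes, its derivative has at least $j+1$. Apply this $N$ times. ∎

### B. Linear Systems

The threshold $k$ comes from the following inequality.

**Lemma 5.** *Let $R\ge k$, and let the continuous function $\phi:[0,R+1]\to\mathbb R$ take each value at most $2k+1$ times. Then*
$$\int_0^1|\Delta_R\phi|\,dt\le\int_0^R|\Delta_1\phi|\,dt. \tag{14}$$

*Proof.* Since $|y-z|=\int_{\mathbb R}|\mathbf 1_{y>c}-\mathbf 1_{z>c}|\,dc$, it suffices to prove (14) for $\chi=\mathbf 1_{\phi>c}$. Apart from finitely many points, $\chi$ is a step function with values in $\{0,1\}$ and at most $2k+1$ jumps.

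Let $N_1(t)$ count the jumps in $(t,t+1)$, for $t\in[0,R]$. Let $N_R(t)$ count those in $(t,t+R)$, for $t\in[0,1]$. We must show that $|\{N_R\text{ odd}\}|\le|\{N_1\text{ odd}\}|$.

Suppose first that $N_1(t_0)=0$ for some $t_0$. Replacing $\chi$ by $1-\chi$ if necessary, assume that $\chi=0$ on $(t_0,t_0+1)$. Then
$$\int_0^1|\Delta_R\chi|\le\int_0^1\chi+\int_R^{R+1}\chi=-\int_0^{t_0}\Delta_1\chi+\int_{t_0}^R\Delta_1\chi\le\int_0^R|\Delta_1\chi|.$$

Now suppose that $N_1\ge1$ everywhere. Since also $N_R\le2k+1$, we have the pointwise bounds
$$\mathbf 1_{N_1\text{ odd}}\ge2-N_1+2\cdot\mathbf 1_{N_1\ge3},\qquad \mathbf 1_{N_R\text{ odd}}\le2k-N_R+2\cdot\mathbf 1_{N_R=2k+1}.$$
Identity (1), applied to the counting function of the jumps, gives $\int_0^RN_1=\int_0^1N_R$. With $\delta=R-k$, it follows that
$$|\{N_1\text{ odd}\}|-|\{N_R\text{ odd}\}|\ge2\big(\delta+|\{N_1\ge3\}|-|\{N_R=2k+1\}|\big). \tag{15}$$

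The set $\{N_R=2k+1\}$ is an interval, possibly empty. If its length is at most $\delta$, we are done. Otherwise, let $t_1<t_2$ be its endpoints and take $t\in(t_1+\delta,t_2)$. Both $t$ and $t-\delta$ belong to it, so all $2k+1$ jumps lie in $(t,t+k)$. For almost every such $t$, one of $N_1(t),\dots,N_1(t+k-1)$ is therefore at least $3$.

The integer translates of $(t_1+\delta,t_2)$ are disjoint, so $|\{N_1\ge3\}|\ge t_2-t_1-\delta$. Hence the right side of (15) is nonnegative. ∎

Recall that $\mathcal U$ is a *zonoid* if its support function has the form
$$h(y)=y^\top u_0+\int|y^\top\zeta|\,d\mu(\zeta)$$
for a finite positive measure $\mu$ on the unit sphere. Intervals, boxes and ellipsoids are zonoids, as are their linear images and Minkowski sums.

**Theorem 2.** *Consider (3) with $\mathcal U$ a zonoid. Suppose that the minimal polynomial of $A$ has degree at most $2k+1$ and that*
$$(k+2)T\omega<\pi. \tag{16}$$
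*Then $T\in\mathcal T(x)$ implies $T\mathcal G_k\subset\mathcal T(x)$.*

*Proof.* Since $\mathcal T(x)$ is closed under addition, it suffices to solve (5) for $R\in[k,k+1]$. As $v$ ranges over the admissible inputs, the left side of (5) fills a compact convex set with support function $\xi\mapsto\int_0^Rh(B^\top\Delta_1\Phi^\top\xi)\,dt$. The right side belongs to this set if
$$\int_0^1h(B^\top\Delta_R\Phi^\top\xi)\,dt\le\int_0^Rh(B^\top\Delta_1\Phi^\top\xi)\,dt\quad\text{for all }\xi.$$
The linear part of $h$ contributes equally to both sides by (1). It remains to prove (14) for each function $\phi=\xi^\top\Phi B\zeta$.

The derivative $\xi^\top e^{-At}B\zeta$ is either identically zero or a switching function of the controllable part of $(A,B\zeta)$. That part has order at most $2k+1$. In the nonzero case, Lemma 4(a) shows that $\dot\phi$ has at most $2k$ zeros in $[0,R+1]$. Thus $\phi$ is constant or takes each value at most $2k+1$ times, and (14) follows from Lemma 5. ∎

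Combining these results with Lemma 1 gives the conclusion for the objective (4).

**Corollary 1.** *Let the hypotheses of Theorem 1 or Theorem 2 on the system hold, and let $\mathcal S$ be compact and convex. Suppose that $\mathcal X=\mathbb R^n$ or that Assumption 1 holds. If $T$ is feasible for $\mathcal S$, then so is $RT$ for every $R\in\mathcal G_k$.*

**Remark 1.** For $n\ge2$, the degree condition in Theorem 2 always holds with $k=\lfloor n/2\rfloor$. Assumption 1 and (16) restrict only the original period, so $RT$ may be arbitrarily long. Some bound on $T\omega$ is necessary. For $\ddot y=-y+u$ with $|u|\le1$, every state has a loop of length $2\pi$. If $R\notin\mathbb N$, however, (6) shows that only a bounded set of states has loops of length $2\pi R$.

### C. Nonlinear Systems

The rest of this section concerns the following single-input systems.

**Assumption 2.** We have $\mathcal U=[u_-,u_+]$ with $u_-<u_+$, and one of the following holds.

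(a) The system is (3), it is controllable, and (16) holds.

(b) Assumption 1 holds, and the system is *triangular*: $g=(0,\dots,0,\beta)^\top$, each $f_i$ with $i<n$ depends only on $x_1,\dots,x_{i+1}$, and $\beta$ and $\partial f_i/\partial x_{i+1}$ are positive on $\mathcal X$. Moreover,
$$(k+2)TL<\ln2,\qquad L=\max_{\mathcal X\times\mathcal U}\|\partial_x(f+gu)\|.$$

In case (b), we only consider loops at states $x\in\mathcal X\ominus\mathcal D$.

**Lemma 6.** *Let Assumption 2 hold with $T=1$, and let $v$ be a loop of length $R\le k+1$ at $x$.*

(i) *If $R$ is not an interior point of $\mathcal T(x)$, then $v$ is bang-bang with at most $n-1$ switchings.*

(ii) *Some loop of length $R$ at $x$ is bang-bang with at most $n$ switchings.*

(iii) *If $u$ is a loop of length $1$ at $x$, then $w=u\star v-v\star u$ either vanishes a.e. or has at least $n+1$ sign changes.*

*Proof.* In case (a), put the system in companion form. In both cases, define an *extended system* of order $n+1$ by adding a first coordinate $x_0$, with $\dot x_0=\varepsilon x_1$, $x_0(0)=0$ and small $\varepsilon>0$. Lemma 4 applies to the linearization of either system along a loop of length at most $k+1$. In case (b), this uses Lemma 1(i).

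Let $E$ be the endpoint map at time $R$ of either system, and let $N$ be the order of that system. Consider the convex set
$$C=\{E'(v)(\tilde v-v):\tilde v\text{ admissible}\}.$$
If $0\notin\operatorname{int}C$, a supporting hyperplane gives a switching function $\eta$ with $\int\eta\,(\tilde v-v)\,dt\le0$ for all admissible $\tilde v$. By Lemma 4, $v$ is then bang-bang with at most $N-1$ switchings.

If $0\in\operatorname{int}C$, take a simplex in $C$ with $0$ in its interior. Barycentric coordinates give an affine family of admissible inputs $v_\xi$, for $\xi$ in a small closed ball, with $E'(v)(v_\xi-v)=\xi$. Uniformly in $\xi$,
$$E\big(v+\gamma(v_\xi-v)\big)=E(v)+\gamma\xi+o(\gamma)\quad\text{as }\gamma\downarrow0.$$
Fix a small $\gamma$. By Brouwer's theorem, this map of $\xi$ covers a neighborhood of $E(v)$, and so does every continuous map sufficiently close to it. Truncating or prolonging the inputs slightly produces such maps. Thus $E(v)$ is interior to the reachable set at all times near $R$.

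For (i), the second alternative is impossible for the original system. For (ii), use compactness to choose a loop of length $R$ that maximizes $x_0(R)$. For this loop, the second alternative is impossible for the extended system.

For (iii), observe that increments of $x_0$ add up over successive loops. The inputs $u\star v$ and $v\star u$ therefore steer the extended system to the same point. The difference $e$ of the two trajectories vanishes at $0$ and $R+1$, and solves $\dot e=H(t)e+b(t)w$. Here $b$ is the input vector along the second trajectory. The matrix $H$ is the state Jacobian, at the input $u\star v$, averaged over the segment between the two states. In case (b), this segment projects into the convex set $\mathcal X$. Since $R+1\le k+2$, Lemma 4 applies with $N=n+1$. ∎

**Theorem 3.** *Let Assumption 2(b) hold with $n\le2k$, and let $x\in\mathcal X\ominus\mathcal D$. If $T\in\mathcal T(x)$, then $T\mathcal G_k\subset\mathcal T(x)$, and every period in $T\mathcal G_k$ is feasible for $\{x\}$.*

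*Proof.* Normalize $\mathcal U$ to $[0,1]$, and let $u$ be a loop of length $1$. By additivity and Lemma 1(i), it suffices to show that $(k,k+1)\subset\mathcal T(x)$.

Suppose that some $R_0$ in this interval is missing. Since $k+1\in\mathcal T(x)$, compactness gives a least element $R\le k+1$ of $\mathcal T(x)$ above $R_0$. By Lemma 6(i), a loop $v$ of length $R$ is bang-bang with $m\le n-1$ switchings.

We claim that every window $(t_0,t_0+1)$ with $0<t_0<R-1$, whose endpoints are not switching times, contains at least two switchings. Suppose that one such window contains at most one. Let $w=u\star v-v\star u$ and
$$\zeta(t)=\begin{cases}1-2v(t),&0<t<t_0+1,\\ 2v(t-1)-1,&t_0+1<t<R+1.\end{cases}$$
Then $\zeta w\ge0$, because $(v\star u)(t)=v(t)$ on the first interval and $(u\star v)(t)=v(t-1)$ on the second.

The function $\zeta$ has exactly $m+1$ jumps. Indeed, if the window contains one switching, that switching is counted twice and there is no jump at $t_0+1$. If the window contains none, there is a jump at $t_0+1$. Hence $w$ has at most $m+1\le n$ sign changes, and Lemma 6(iii) gives $w=0$.

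It follows that $z=v\star u$ satisfies $z(t+1)=z(t)$ for almost every $t\in[0,R]$. The input $v$ then has the same value at both ends of the window, so the window contains no switching. By periodicity, $z$ is constant, and so is $u$. Along the trajectory of $u$, Gronwall's inequality gives
$$\|\dot x(t)-\dot x(0)\|\le(e^L-1)\|\dot x(0)\|.$$
Since $e^L<2$ and $\int_0^1\dot x\,dt=0$, we get $\dot x(0)=0$. Thus $x$ is an equilibrium and $\mathcal T(x)=(0,\infty)$. This contradicts the choice of $R_0$ and proves the claim.

Because $R>k$, there are $k$ disjoint windows of this kind. Hence $m\ge2k\ge n$, a contradiction. ∎

### D. Infeasibility of the Remaining Periods

We can now show that $\mathcal G_k$ is exact. In fact, a single state excludes all other ratios at once.

**Theorem 4.** *Let Assumption 2 hold, with $n\in\{2k,2k+1\}$ in case (a) and $n=2k$ in case (b). If $x$ has a bang-bang loop of length $T$ with exactly one switching, then*
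$$\mathcal T(x)=\{T,2T,\dots,(k-1)T\}\cup[kT,\infty).$$
*Such a state exists in case (a) whenever $u_-<0<u_+$. It exists in case (b), for all sufficiently small $T$, if in addition $f(0)=0$ and $0\in\operatorname{int}(\mathcal X\ominus\mathcal D)$.*

*Proof.* Theorems 2 and 3 give $\mathcal G_k\subset\mathcal T(x)$. For the converse, we may assume $n=2k$. Indeed, a controllable linear system of odd order has a real eigenvector. The quotient by this eigenvector satisfies Assumption 2(a), and loops remain loops in the quotient.

Suppose that $\mathcal T(x)$ contains a noninteger $R<k$. By Lemma 6(ii), there is a bang-bang loop $v$ of length $R$ with at most $2k$ switchings. Label the two extreme input values $0$ and $1$ so that the given loop is $u=\mathbf 1_{[0,s]}$, where $0<s<1$.

Let $w=u\star v-v\star u$. If $w=0$, then $v\star u$ is a restriction of the $1$-periodic extension of $u$. Its downward jump at $R+s$ would force $R\in\mathbb N$. By Lemma 6(iii), $w$ therefore has at least $2k+1$ sign changes. The rest of the argument concerns only these step functions.

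The input $v$ takes one of its two values on at most $k$ intervals. Reversing time and exchanging the values $0$ and $1$ preserves both the form of $u$ and the number of sign changes of $w$. We may thus assume that $v=1$ exactly on the successive intervals $J_j=[\alpha_j,\beta_j]$, $1\le j\le m$, where $m\le k$. Then:

- $u\star v=1$ exactly on $I_0=[0,s]$ and on $I_j=J_j+1$, $1\le j\le m$;
- $v\star u=1$ exactly on $J_1,\dots,J_m$ and on $J_{m+1}=[R,R+s]$.

In particular, $w\ge0$ on each $I_j$ and $w\le0$ on each $J_j$.

Choose points $\tau_0<\dots<\tau_{2k+1}$, away from all endpoints, at which $w$ alternates in sign. The $k+1$ points where $w>0$ lie in distinct intervals $I_j$. Hence $m=k$, and each $I_j$ contains one of them. Likewise, each $J_j$ contains one of the points where $w<0$. Since $I_0$ begins at $0$, we have $w(\tau_0)>0$. Thus $\tau_{2j}\in I_j$ and $\tau_{2j+1}\in J_{j+1}$.

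The point $\tau_{2j}$ precedes $\tau_{2j+1}$ and is not in $J_{j+1}$. With $\alpha_{k+1}=R$, we obtain
$$\alpha_j+1<\tau_{2j}<\alpha_{j+1},\qquad j=1,\dots,k.$$
Summing gives $R>k$, a contradiction.

It remains to prove existence. Apply $u_+$ for a fraction $s$ of the period and $u_-$ for the rest, and let $s_0\in(0,1)$ be the fraction for which this input $u$ has zero mean. In case (a), take $s=s_0$. Then $x=\Phi(1)^{-1}\int_0^1\Phi(t)Bu(t)\,dt$ satisfies (6).

In case (b), we work in the original time scale. The displacement over one period, divided by $T$, extends smoothly to $T=0$, where it equals
$$f(x)+g(x)\big(su_++(1-s)u_-\big).$$
This expression vanishes at $(x,s)=(0,s_0)$. Its Jacobian with respect to $(x_2,\dots,x_n,s)$ is triangular with positive diagonal. The implicit function theorem gives the required loop near the origin for all small $T$. ∎

**Remark 2.** The gaps persist for targets with interior. Let $x$ be as in case (a) of Theorem 4, and let $K\subset(0,\infty)\setminus\mathcal G_k$ be compact. A sufficiently small closed ball around $x$ has no feasible period in $TK$. Otherwise, Lemma 1(ii) and compactness would give a loop at $x$ with length in $TK$.

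**Remark 3.** Our positive results concern the states that have loops. They do not assert that an entire periodically safe set remains periodically safe, and that stronger statement is false. For $\dot x=\operatorname{diag}(-1,-2)x$, the closed convex hull of the points $(e^{-i},e^{-2i})$, $i=0,1,\dots$, is mapped into itself only at integer times.

## V. Example

We illustrate the results on a case that can be solved in closed form. Consider the quadruple integrator $y^{(4)}=u$ with $|u|\le1$, a common planning model for one axis of a quadrotor. Here $k=2$. The state
$$x^\star=(y,\dot y,\ddot y,y^{(3)})=\big(0,\ \tfrac1{192},\ 0,\ -\tfrac14\big)$$
has the loop of length $1$ given by $u=1$ on $[0,\frac12)$ and $u=-1$ on $[\frac12,1]$.

We compute the least input bound $M(R)$ that allows a loop of length $R\ge1$ at $x^\star$. Consider the input with successive values $M,-M,M,-M$ and switching times $\frac R2(1-\sqrt\rho)$, $\frac R2$, $\frac R2(1+\sqrt\rho)$. By odd symmetry about $R/2$, it returns the state to $x^\star$ if $\ddot y(R/2)=y(R/2)=0$. With $\kappa=1-R^{-2}$, these conditions read
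$$MR(1-2\rho)=1,\qquad MR(1-2\rho^2)=1+\kappa.$$
They have a solution with $\rho\in[0,\frac12)$ and
$$M(R)=\frac{\kappa+\sqrt{1+\kappa^2}}{R}.$$
No smaller bound suffices. The difference between this input and a loop with a smaller bound would be nonzero with at most three sign changes, contradicting Lemma 4.

| $R$ | $1$ | $1.1$ | $\sqrt2$ | $1.8$ | $2$ | $3$ |
|---|---|---|---|---|---|---|
| $M(R)$ | $1$ | $1.080$ | $1.144$ | $1.059$ | $1$ | $0.742$ |

For $R\ge1$, the inequality $M(R)\le1$ is equivalent to $(R-1)(R-2)\ge0$, in agreement with Theorem 4. A planner that meets $x^\star$ once per second can also meet it every $2$, $2.1$ or $\pi$ seconds. Meeting it every $\sqrt2$ seconds requires about 14% more control authority, whatever controller is used.

## VI. Conclusions

We determined how the period in periodic safety can be changed under input constraints, when the original period satisfies the stated bounds. The ratios that always preserve feasibility are the integers and the reals from $\lfloor n/2\rfloor$ on. This holds for linear systems with zonoid input sets and compact convex targets, and for triangular single-input systems of even order with point targets. For integrator chains, the replay map gives the new input under any compact convex input constraint.

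Two cases remain open. The first is a general polytopic input set when $A$ is not nilpotent. The second is a nonlinear triangular system of odd order, for which Theorem 3 gives the sufficient threshold $\lceil n/2\rceil$ but the exact threshold is not determined.
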